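# SQUARE-ROOT ACCELERATION OF CURVATURE-SCALED SPSA AND SOR ON QUADRATICS USING DETERMINISTIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that deterministic perturbation sequences can be faster than random ones, by an unbounded factor, in two-simulation simultaneous perturbation stochastic approximation (SPSA). The objective is a noise-free positive definite quadratic, and each gain is a relaxation factor divided by the curvature along the perturbation. We construct a periodic sequence of orthogonal array rows and of factors in $[1,3]$, depending only on the dimension $p$ and a bound $\kappa$ on the condition number, that divides the error by four every $(p\log 3\kappa)^C\sqrt\kappa$ iterations. In the worst case, Bernoulli perturbations with any predetermined factors in that range need order $p\kappa$ iterations to halve the expected error. The same construction gives successive over-relaxation (SOR), with variable order and factors, a square-root rate on every positive definite matrix. The exponent $1/2$ is optimal. The absolute constant $C$ is large, and exact arithmetic is assumed.

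## 1 INTRODUCTION

The SPSA algorithm of Spall (1992) measures the objective at two points along a random direction and then moves along that direction. Bhatnagar et al. (2003) observed that deterministic directions can perform better. Xiong, Wang, and Fu (2002) proved convergence and asymptotic normality for periodic directions built from orthogonal arrays. They left open whether a suitably designed deterministic sequence can converge faster than a random one. We study this question for the dependence of the convergence time on the condition number $\kappa$ of the Hessian.

On a noise-free quadratic, with gains scaled by the directional curvature, the recursion is a relaxation method, like SOR and the Kaczmarz method. Young (1954) showed that over-relaxation reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$ for consistently ordered matrices. For general positive definite matrices, the guarantees we know for random, shuffled and cyclic orders are linear in $\kappa$ (Strohmer and Vershynin 2009, Leventhal and Lewis 2010, Oswald and Zhou 2017, Sun and Ye 2021). Yu and Diakonikolas (2026) give a recent analysis of the cyclic Kaczmarz method. Square-root rates are available if a second vector is stored (Lee and Sidford 2013, Nesterov and Spokoiny 2017). Step sizes alone can accelerate methods that evaluate the whole gradient before moving (Young 1953, Altschuler and Parrilo 2025). The SPSA recursion does neither.

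We prove that it can nevertheless be accelerated on every positive definite quadratic. For any spanning list of $M$ directions, one predetermined sequence of indices and bounded relaxation factors attains the square-root rate, up to a factor polynomial in $M$ and logarithmic in the conditioning. In particular, Young's exponent can be reached with no structural assumption on the matrix. This is a statement about what the recursion can do. The sequence is not practical, and algorithms with more memory are faster.

The proof borrows several ideas. Commutators and polynomial approximation are used to control families of systems by Li and Khaneja (2009), and related polynomial methods appear in Gilyén et al. (2019). Computing in registers that already hold data goes back to Ben-Or and Cleve (1992) and Buhrman et al. (2014). Bringmann, Ikenmeyer, and Zuiddam (2018) exploit very small and very large parameters in matrix products.

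Section 2 states the results, Section 3 builds the sequence, and Section 4 concludes. Proofs are collected in the Appendix.

## 2 ACCELERATED CONVERGENCE AND LOWER BOUNDS

Consider the two-simulation recursion for minimizing $L:\mathbb R^p\to\mathbb R$, $p\ge2$:

$$\theta_{n+1}=\theta_n-a_n\frac{y_n^+-y_n^-}{2c_n}\,d_n,\qquad y_n^\pm=L(\theta_n\pm c_nd_n)+e_n^\pm. \tag{1}$$

Except in Proposition 2.5, we assume the following.

(A1) $L(\theta)=L(\theta^*)+\frac12(\theta-\theta^*)^TH(\theta-\theta^*)$ with $H$ symmetric positive definite, and $e_n^\pm=0$.

(A2) $d_n=\Delta_{j_n}$, where $\Delta_1,\dots,\Delta_M$ are nonzero vectors spanning $\mathbb R^p$, and $a_n=\omega_n/(d_n^THd_n)$.

We call the sequence $(j_n,\omega_n)$ a *schedule* and $\omega_n$ a *relaxation factor*. The $M$ curvatures in (A2) are second differences of $L$ and can be measured once, with $2M+1$ evaluations.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put

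$$x_n=H^{1/2}(\theta_n-\theta^*),\quad u_j=\frac{H^{1/2}\Delta_j}{|H^{1/2}\Delta_j|},\quad P_j=u_ju_j^T,\quad S=\sum_{j=1}^MP_j .$$

We refer to $|x_n|$ as the error. Recursion (1) becomes

$$x_{n+1}=(I-\omega_nP_{j_n})x_n. \tag{2}$$

**Theorem 2.1 (accelerated schedule):** There is an absolute constant $C$ with the following property. Let $M\ge2$, $\lambda,\delta\in(0,1]$ and $\ell\ge\log(3M^2/\lambda)$. There is a schedule, depending only on these four numbers, of length

$$N\le\delta^{-1}(M\ell)^C\lambda^{-1/2}$$

and with factors in $\{1\}\cup[2-\delta,2+\delta]$, such that for all unit vectors $u_1,\dots,u_M$ the matrix $\Phi=(I-\omega_NP_{j_N})\cdots(I-\omega_1P_{j_1})$ satisfies

- $\|\Phi\|\le1+e^{-\ell}$;
- $\|\Phi\|\le1/4$ if $S\succeq\lambda I$.

*Proof.* See Section 3 and the Appendix. □

**Corollary 2.2 (SPSA and SOR):** Assume (A1–2), and let $H$ have condition number at most $\kappa$. Let the $\Delta_j$ be either

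- the rows of a $\pm1$ orthogonal array of strength two with $M\le2p$ rows, or
- the $p$ coordinate vectors, in which case (1) is SOR with variable order and factors.

There is a periodic schedule with factors in $[1,3]$, depending only on $M$ and $\kappa$, whose period is at most $(p\log3\kappa)^C\sqrt\kappa$ for an absolute constant $C$, and which divides the error by at least four in each period.

*Proof.* In both cases the $\Delta_j$ have equal length and $\sum_j\Delta_j\Delta_j^T$ is a multiple of $I$. Hence $S\succeq\frac{M}{p\kappa}I\succeq\kappa^{-1}I$. Apply Theorem 2.1 with $\lambda=1/\kappa$, $\delta=1$ and $\ell=\log(3M^2\kappa)$. □

Such arrays exist for every $p$, by Sylvester's Hadamard matrices. Theorem 2.1 also covers the relaxed Kaczmarz method for a consistent system whose matrix $A$ has unit rows and full column rank. There the $u_j$ are the rows and $S=A^TA$.

A bound on the conditioning need not be known in advance.

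**Proposition 2.3 (one schedule for all problems):** For each $M\ge2$ there are an infinite schedule with factors in $[1,3]$ and fixed times $n_m\le(Mm)^C2^m$, with $C$ absolute, such that the following holds. If $S\succeq\lambda I$, $0<\lambda\le1$ and $2^m\sqrt\lambda\ge2$, then

$$|x_{n_m+1}|\le2^{\,1-2^m\sqrt\lambda}\,|x_1|.$$

*Proof.* See the Appendix. □

**Proposition 2.4 (lower bounds):** In (a) and (b), let $x_1$ be a unit eigenvector of $S$ with eigenvalue $\lambda>0$.

(a) If the $j_n$ are independent and uniform and the $\omega_n\in[0,3]$ are predetermined, then $E|x_{n+1}|\le1/2$ requires $n\ge M/(6\lambda)$.

(b) If all $\omega_n\in[0,2-\delta]$, then for any schedule $|x_{n+1}|\le1/2$ requires $n\ge\delta/(8\lambda)$.

(c) Let $\lambda\le1/2$. A schedule with arbitrary real factors that gives $\|\Phi\|\le1/2$ for all unit vectors in $\mathbb R^M$ with $S\succeq\lambda I$ has length at least $M/(9\sqrt\lambda)$.

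*Proof.* See the Appendix. □

*Remark:* Take $H=\mathrm{diag}(1,\dots,1,1/\kappa)$. Every $\pm1$ array of strength two gives $S=MH/\mathrm{tr}\,H$, so the bound in (a) is at least $(p-1)\kappa/6$. This includes Bernoulli perturbations, whose array consists of all $2^p$ sign vectors. The ratio between this bound and the period in Corollary 2.2 is $\sqrt\kappa$, up to powers of $p$ and $\log\kappa$. Part (b) shows that the number $2$ in Theorem 2.1 cannot be lowered.

The accelerated rate persists locally for smooth objectives with very small measurement errors. We estimate the curvature from a third measurement $y_n^0=L(\theta_n)+e_n^0$.

**Proposition 2.5 (local convergence):** Let $L$ be $C^2$ near a stationary point $\theta^*$ with positive definite Hessian $H$, and suppose $S\succeq\lambda I$. Repeat the schedule of Theorem 2.1 in (1), with

$$a_n=\frac{\omega_nc_n^2}{y_n^+-2y_n^0+y_n^-}$$

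and with $c_n=c2^{-k}$ throughout period $k=0,1,\dots$. There is $\varepsilon_0>0$, depending on $L$, the directions and the schedule, with the following property. If $|x_1|\le c\le\varepsilon_0$ and $|e_n^\pm|,|e_n^0|\le\varepsilon_0c_n^2$ for all $n$, then $|x_{kN+1}|\le c2^{-k}$ for all $k$.

*Proof.* See the Appendix. □

## 3 CONSTRUCTION OF THE DETERMINISTIC SEQUENCE

The plan is to imitate relaxation along a new, well-conditioned family of vectors. These vectors depend on the unknown $u_j$, but the steps that imitate them do not.

A *configuration* is a list of unit vectors $u_1,\dots,u_M$. Every step is the identity on the orthogonal complement of their span, so we may assume the dimension is at most $M$. Write $Q_j=I-P_j$ and $(\mathrm{ad}\,Y)X=[Y,X]=YX-XY$. Linear maps on matrices carry the norm induced by the Frobenius inner product, for which $\mathrm{ad}\,Y$ is self-adjoint when $Y$ is symmetric.

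The letter $C$ denotes constants independent of $M,\lambda,\ell$ and the configuration. The notation $\tilde O(\tau)$ means at most $(M\ell)^C\tau$. Note that $M$, $\ell$ and $1/\lambda$ are all at most $e^\ell$.

**Definition** A *word* is a product of matrices $I+tP_j$ with $1+t\in[1/2,2]$, where the list of pairs $(j,t)$ does not depend on the configuration. A matrix-valued function $X$ of the configuration has *size* $s\ge\ell$ if $\|X\|\le e^s$ and, for each $|t|\le e^{-s}$, some word $G_X(t)$ of length at most $s$ satisfies

$$\|G_X(t)-I-tX\|\le e^st^2$$

for all configurations.

The inverse and the transpose of a word are words of the same length. Each $P_j$ has size $\ell$, and a function of size $s$ also has every larger size.

Nesting $n$ commutators in the usual way takes a word of length exponential in $n$. The next lemma needs only linear length.

**Lemma 3.1:** (i) If $X_i$ has size $s_i$, then $\sum_i\xi_iX_i$ has size $C\sum_i(s_i+\log(1+|\xi_i|))$.

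(ii) Let $X$ and $Y$ have size $s$. Let $q$ be a real polynomial of degree $n\ge1$ with coefficients bounded by $e^{ns}$. There is a linear map $\mathcal A$, depending on the configuration, such that $\|\mathcal A-\mathrm{ad}\,Y\|\le e^{-s}$ and $q(\mathcal A)X$ has size $Cns$.

**Definition** A function $X$ is *available at cost $\tau$ on a set $\Omega$* of configurations if, for each fixed $K$, some $X'$ of size $\tilde O(\tau)$ satisfies $\|X'-X\|\le e^{-K\ell}$ on $\Omega$ and $\|X'\|\le e^{C\ell}$ everywhere. The constant in $\tilde O$ may depend on $K$, but the one in the last bound may not. When $\Omega$ is not mentioned, it is the set of all configurations.

**Lemma 3.2:** (i) Availability at cost $\tau$ on $\Omega$ is preserved by transposes, by commutators, and by linear combinations of $\tilde O(1)$ terms with coefficients bounded by $e^{C\ell}$.

(ii) Let $X,Y$ be available at cost $\tau$ on $\Omega$, with $Y$ symmetric and $\|\mathrm{ad}\,Y\|\le1$ on $\Omega$. Let $q$ have degree $1\le n\le e^{C\ell}$ and be bounded by $e^{C\ell}$ on $[-1,1]$. For each fixed $K$ there is a function $q(\mathcal A)X'$ of size $\tilde O(n\tau)$ and norm at most $e^{Cn\ell}$ such that, on $\Omega$, the objects $\mathcal A$, $X'$ and $q(\mathcal A)X'$ are within $e^{-K\ell}$ of $\mathrm{ad}\,Y$, $X$ and $q(\mathrm{ad}\,Y)X$, respectively.

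We nest these rules only a bounded number of times, so the final constants are absolute.

We now define the new vectors. Let $\gamma=\gamma_0/(M^3\ell)$, where $\gamma_0$ is a small absolute constant. For $\mu\in[\lambda,3M^2]$ put $\sigma=\gamma^2\lambda/\mu$ and

$$w_{jk}=Q_jP_ku_j,\qquad b_{jk}=\frac{w_{jk}}{\sqrt{|w_{jk}|^2+\sigma}},\qquad \alpha_{jk}=|b_{jk}|^2 .$$

If $\rho=u_j^Tu_k$, then

$$P_ku_j=\rho^2u_j+w_{jk},\qquad |w_{jk}|^2=\rho^2(1-\rho^2). \tag{3}$$

Define $E_{jk}=[b_{jk}u_j^T,u_jb_{jk}^T]=b_{jk}b_{jk}^T-\alpha_{jk}P_j$ and

$$B=MS+\sum_{j,k}E_{jk}=\sum_j\beta_jP_j+\sum_{j,k}b_{jk}b_{jk}^T. \tag{4}$$

Here $\beta_j=M-\sum_k\alpha_{jk}\in[1,M]$, because $w_{jj}=0$. Thus $B\succeq S$ and $\mathrm{tr}\,B=M^2$.

Fix $\mu$ and a pair $(j,k)$ with $j\ne k$, and write $u=u_j$ and $w=w_{jk}$. Call the pair *active* if $|w|\ge\gamma\sqrt\sigma$. Let $\Omega$ be the larger set of configurations on which $|w|\ge\gamma\sqrt\sigma/10$. Put

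$$g=\frac{w}{\sqrt{|w|^2+\gamma^2\sigma/4}} .$$

Then $|g|\le1$ always, $|g|^2\ge4/5$ when the pair is active, and $|g|^2\le1/25$ off $\Omega$. On $\Omega$, define

$$v=w/|w|,\qquad \Pi=uu^T+vv^T,\qquad \Pi'=I-\Pi,\qquad B'=\Pi'B\Pi',$$

$$z_h=\sqrt\mu\,(B'+\mu I)^{-1}\Pi'Bh,\qquad h\in\{u,v\}. \tag{5}$$

The vectors $z_h$ are orthogonal to $u$ and $v$. They satisfy $|z_h|\le M$, since $Bhh^TB\preceq M^2B$.

Chebyshev approximation of the inverse in (5) is efficient only if the small eigenvalues lie at a known endpoint of the interval of approximation. The eigenvalues of $\mathrm{ad}\,B$ are differences of unknown eigenvalues, so they lack this property. We therefore replace $B$ by a matrix whose largest eigenvalue is known.

**Lemma 3.3:** The matrices $b_{jk}u_j^T$, $gu^T$ and $B$ are available at cost $\sigma^{-1/2}$. On $\Omega$, so are $vu^T$, the matrices $\Pi'Bh\,u^T$ for $h\in\{u,v\}$, and

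$$Z=B'+\mathrm{tr}(\Pi B)\,vv^T+M^2uu^T.$$

The required polynomial in $\mathrm{ad}\,Z$ has degree $\tilde O(\mu^{-1/2})$. The total cost is therefore $\tilde O((\sigma\mu)^{-1/2})=\tilde O(\lambda^{-1/2})$ for every $\mu$. Off $\Omega$ the result may be huge, so it must be multiplied by a cutoff.

**Lemma 3.4:** For each fixed $K$ there is a function $\chi$ with values in $[0,1]$, equal to zero off $\Omega$ and at least $1/3$ when the pair is active, with the following property. For $h\in\{u,v\}$, the matrix $\chi z_hu^T$ (taken to be zero off $\Omega$) is everywhere within $e^{-K\ell}$ of a function of size $\tilde O(\lambda^{-1/2})$.

Let $\mathcal G\subset[\lambda,3M^2]$ be a grid with $O(M^2\ell^2)$ points, including both endpoints, whose logarithmic spacing is at most $1/(100M^2\ell)$. The next lemma says that the new vectors form a well-conditioned family.

**Lemma 3.5:** Suppose $S\succeq\lambda I$ and $|x|=1$. Then either $|x^Tu_j|\ge\gamma^3$ for some $j$, or there are $\mu\in\mathcal G$ and an active pair for which

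$$\max\{|x^Tv|,\ |x^Tz_u|/M,\ |x^Tz_v|/M\}\ge\gamma^3 .$$

The schedule is assembled in three steps.

1. For each $\mu\in\mathcal G$ and each pair $(j,k)$, list the vectors $r=g$, $\chi z_u/M$ and $\chi z_v/M$. Each is orthogonal to $u_j$ and has norm at most one.
2. For each listed vector, approximate $I-ru_j^T$ and $I+u_jr^T$ by words, and use the identity
$$Q_j(I-ru_j^T)(I+u_jr^T)Q_j=I-P_j-rr^T. \tag{6}$$
3. Run through the list $\tilde O(1)$ times, and write each factor of each word as a product of over-relaxation steps.

## 4 CONCLUSION

For noise-free quadratics and curvature-scaled gains, a deterministic sequence of orthogonal array rows attains the optimal square-root dependence on the condition number, up to logarithms. Independent uniform rows cannot do so with predetermined factors from the same bounded range. The same schedule accelerates SOR on every positive definite matrix.

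The construction has clear limits. The power of $M$ is large, whereas the lower bound is linear in $M$. The error is controlled only at the ends of periods and can grow exponentially in $N$ within a period, so $\varepsilon_0$ in Proposition 2.5 is extremely small. We claim no improvement under noise of fixed variance. It remains open whether a bound polynomial in $M$ is possible with all factors in $[0,2]$, or without the curvature scaling.

## APPENDIX

### Proof of Lemma 3.1

Suppose $A\ge1$, $\|X_i\|\le A$ and $\|G_i-I-tX_i\|\le At^2$ for $i\le m$. Expanding the product gives

$$\Big\|G_1\cdots G_m-I-t\sum_iX_i\Big\|\le5m^2A^2t^2,\qquad |t|\le\frac1{2mA}. \tag{7}$$

Part (i) follows by taking $G_i=G_{X_i}(\xi_it)$.

For (ii), let $\varepsilon=e^{-Cs}$ and $W=G_Y(\varepsilon)$, and define

$$\mathcal AV=(WVW^{-1}-V)/\varepsilon .$$

We have $W^{\pm1}=I\pm\varepsilon Y+O(e^{2s}\varepsilon^2)$. For large $C$ this gives $\|W^{\pm1}\|\le2$ and $\|\mathcal A-\mathrm{ad}\,Y\|\le e^{-s}$. By the binomial theorem,

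$$q(\mathcal A)X=\sum_{i=0}^n\xi_iW^iXW^{-i},$$

where the $\xi_i$ do not depend on the configuration and $|\xi_i|\le e^{Cns}$. The conjugations telescope:

$$\prod_{i=0}^nW^iG_X(\xi_it)W^{-i}=G_X(\xi_0t)\,W\,G_X(\xi_1t)\,W\cdots W\,G_X(\xi_nt)\,W^{-n}.$$

The right side is a word of length at most $(3n+1)s$. Apply (7) to the left side with $A=e^{Cns}$. □

### Proof of Lemma 3.2

Transposes are obtained by reversing words. The rest of (i) follows from Lemma 3.1, with $q(z)=z$ for commutators. Errors are magnified by at most $e^{C\ell}$, which is offset by asking for more accurate inputs.

For (ii) we use the stability of the Chebyshev recurrence (compare Musco, Musco, and Sidford 2018). Let $\mathcal B$ be self-adjoint with $\|\mathcal B\|\le1$, and let $\mathcal E=\mathcal A-\mathcal B$. For the Chebyshev polynomials $T_i$ and $U_i$ of the first and second kinds, the recurrence gives

$$T_k(\mathcal A)-T_k(\mathcal B)=U_{k-1}(\mathcal B)\mathcal E+2\sum_{i=1}^{k-1}U_{k-1-i}(\mathcal B)\,\mathcal E\,T_i(\mathcal A).$$

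Suppose $2n^2\|\mathcal E\|\le1$. Since $\|U_i(\mathcal B)\|\le i+1$, induction on $k\le n$ shows that this difference has norm at most $2k^2\|\mathcal E\|$ and that $\|T_k(\mathcal A)\|\le2$. The Chebyshev coefficients of $q$ are bounded by $2\max_{[-1,1]}|q|$. Hence

$$\|q(\mathcal A)-q(\mathcal B)\|\le4n^3\|\mathcal E\|\max_{[-1,1]}|q|. \tag{8}$$

The monomial coefficients of $q$ are bounded by $e^{C(\ell+n)}$. Apply Lemma 3.1(ii) to sufficiently accurate approximations $X',Y'$, taking $s$ to be at least a large multiple of $\ell$. On $\Omega$, use (8) with $\mathcal B=\mathrm{ad}\,Y$. The global norm bound follows from $\|\mathcal A\|,\|X'\|\le e^{C\ell}$. □

We will also use Bernstein's theorem (Trefethen 2013, Theorem 8.2). Let $\phi$ be real on $[-1,1]$, and analytic with $|\phi|\le A$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $1+\eta$. Then a real polynomial of degree at most $n$ approximates $\phi$ on $[-1,1]$ within $2A(1+\eta)^{-n}/\eta$. This ellipse lies in the rectangle $|\mathrm{Im}\,z|\le\eta$, $|\mathrm{Re}\,z|\le1+\eta^2/2$.

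### Proof of Lemma 3.3

*1. Normalizing $w$.* The matrices

$$X=[P_k,P_j]=wu^T-uw^T,\qquad Y=[X,P_j]=wu^T+uw^T$$

are available at cost one. They satisfy $\|\mathrm{ad}\,Y\|=2|w|\le1$ and $(\mathrm{ad}\,Y)^2X=4|w|^2X$. For an even function $\phi$, the matrix $V=\phi(\mathrm{ad}\,Y)X$ therefore equals $\phi(2|w|)X$, and

$$\tfrac12\big(V+[V,P_j]\big)=\phi(2|w|)\,wu^T.$$

Take $\phi(z)=(z^2/4+\sigma)^{-1/2}$, which is analytic and bounded by $2/\sqrt\sigma$ for $|\mathrm{Im}\,z|\le\sqrt\sigma$. By Bernstein's theorem and Lemma 3.2, $b_{jk}u_j^T$ is available at cost $\sigma^{-1/2}$. The same follows for $B$ by (4), and for $gu^T$ on replacing $\sigma$ by $\gamma^2\sigma/4$.

Next take $\phi(z)=(2/z)\tanh(z/(2\zeta))$ with $\zeta=\gamma\sqrt\sigma/(10K\ell)$. It is analytic and bounded by $C/\zeta$ for $|\mathrm{Im}\,z|\le\zeta$. The vector $\phi(2|w|)w$ has norm at most one everywhere, and on $\Omega$ it is within $2e^{-2K\ell}$ of $v$. So $vu^T$ is available on $\Omega$ at cost $\sigma^{-1/2}$.

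For the rest of the proof, "available" refers to this set and this cost.

*2. Blocks.* The matrices $uv^T$, $vu^T$, $uu^T$ and $vv^T=uu^T+[vu^T,uv^T]$ are available. Let $X$ be any available matrix, and write $X_{uv}=u^TXv$, and similarly for the other entries. Split $X$ into blocks along $u$, $v$ and the range of $\Pi'$.

The commuting maps $\mathrm{ad}(uu^T)$ and $\mathrm{ad}(vv^T)$ act on the six off-diagonal blocks with the distinct pairs of eigenvalues $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. They vanish on the diagonal blocks. Fixed polynomials in these two maps therefore extract each off-diagonal block, as well as

$$X^0=X_{uu}uu^T+X_{vv}vv^T+\Pi'X\Pi'.$$

All these matrices are available. For $z\perp u,v$ we have

$$[zu^T,uv^T]=zv^T,\qquad [zv^T,vu^T]=zu^T. \tag{9}$$

Thus $\Pi'Xh\,u^T$ and $\Pi'Xh\,v^T$ are available for $h\in\{u,v\}$. This applies in particular to $X=B$.

*3. Scalars.* Call a scalar function $f$ available if $fuv^T$ is. In that case

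$$f\,(uu^T-vv^T)=[fuv^T,vu^T] \tag{10}$$

is available. Products of available scalars are available, because $[f(uu^T-vv^T),f'uv^T]=2ff'uv^T$.

For available $X$, the scalar $X_{uv}$ is available by step 2. So is $X_{uu}-X_{vv}$, because $[X^0,uv^T]=(X_{uu}-X_{vv})uv^T$. Finally, $[uz'^T,zv^T]=(z'^Tz)uv^T$ for $z,z'\perp u,v$. Hence for available $X_1,X_2$ the scalar

$$\mathrm{tr}(\Pi X_1\Pi'X_2)=\sum_{h\in\{u,v\}}(\Pi'X_1^Th)^T(\Pi'X_2h)$$

is available.

*4. The matrix $Z$.* For a rank-one projection $X=P_i$,

$$\mathrm{tr}(\Pi X)=\mathrm{tr}(\Pi X\Pi X)+\mathrm{tr}(\Pi X\Pi'X)=(X_{uu}-X_{vv})^2+4X_{uv}^2+\mathrm{tr}(\Pi X\Pi'X).$$

For a commutator,

$$\mathrm{tr}(\Pi[X_1,X_2])=\mathrm{tr}(\Pi X_1\Pi'X_2)-\mathrm{tr}(\Pi X_2\Pi'X_1).$$

By (4), $B$ is a linear combination of the $P_i$ and of commutators of available matrices. So $\mathrm{tr}(\Pi B)=B_{uu}+B_{vv}$ is available. Since $B_{uu}-B_{vv}$ is available, so is $B_{uu}$. By (10),

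$$Z=B^0-B_{uu}(uu^T-vv^T)+M^2uu^T$$

is available. □

### Proof of Lemma 3.4

Below, "close" means within $e^{-K'\ell}$ for a sufficiently large fixed $K'$.

*1. The inverse.* On $\Omega$, the matrix $Z$ is symmetric with spectrum in $[0,M^2]$. For $z\perp u,v$,

$$(\mathrm{ad}\,Z)(zu^T)=(B'-M^2I)z\,u^T .$$

With $\phi(t)=\sqrt\mu/(M^2(1+t)+\mu)$, it follows that

$$\phi(\mathrm{ad}\,Z/M^2)\,(\Pi'Bh\,u^T)=z_hu^T .$$

Bernstein's theorem applies to $\phi$ with $\eta=\sqrt\mu/(2M)$, so degree $\tilde O(\mu^{-1/2})$ suffices. Lemmas 3.2 and 3.3 give a function $X_0$ of size $\tilde O((\sigma\mu)^{-1/2})=\tilde O(\lambda^{-1/2})$ that is close to $z_hu^T$ on $\Omega$. Everywhere, $\|X_0\|\le e^m$ for some integer $m=\tilde O(\mu^{-1/2})$. Since $\mu\le3M^2$, we may also take $m$ larger than any fixed multiple of $\ell$.

*2. The cutoff.* Let

$$\psi(t)=\sum_{i=m}^{2m}\binom{2m}{i}t^{2i}(1-t^2)^{2m-i}.$$

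On $[-1,1]$ this is a binomial tail probability. It lies in $[0,1]$ and is at least $1/2$ when $t^2\ge1/2$. For any linear map with $\|\mathcal A\|\le1/20$,

$$\|\psi(\mathcal A)\|\le4^m\,400^{-m}\,2^m\le e^{-3m}. \tag{11}$$

The symmetric matrix $Y=\frac12[ug^T,gu^T]$ is available everywhere at cost $\sigma^{-1/2}$. It satisfies $\|\mathrm{ad}\,Y\|=|g|^2$ and $(\mathrm{ad}\,Y)(ug^T)=|g|^2ug^T$. Apply Lemma 3.2(ii), on the set of all configurations, to $\psi$, $Y$ and $ug^T$. This gives $\Gamma=\psi(\mathcal A)X'$ of size $\tilde O(m\sigma^{-1/2})=\tilde O(\lambda^{-1/2})$.

Define $\chi=|g|\psi(|g|^2)$ on $\Omega$ and $\chi=0$ elsewhere. When the pair is active, $\chi\ge\frac12\sqrt{4/5}>1/3$. On $\Omega$, $\Gamma$ is close to $\chi uv^T$. Off $\Omega$ we have $|g|^2\le1/25$, so (11) gives $\|\Gamma\|\le e^{C\ell-3m}$.

*3. The product.* Approximate $[X_0,\Gamma]$ by Lemma 3.1(ii), with $n=1$ and $s\ge3m$. On $\Omega$, the result is close to $\chi z_hv^T$ by (9). Off $\Omega$, its norm is at most $e^{C\ell-2m}$, so it is close to zero.

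Take one more commutator, with an approximation of $vu^T$ from Lemma 3.3. That approximation is bounded by $e^{C\ell}$ everywhere. By (9), the result is everywhere within $e^{-K\ell}$ of $\chi z_hu^T$. Its size is $\tilde O(\lambda^{-1/2})$. □

### Proof of Lemma 3.5

*1. Choice of $\mu$.* Put

$$F=\sigma B+\gamma^2\lambda I=\sigma(B+\mu I),\qquad f=\gamma^2\lambda\,x^TF^{-1}x=\mu\,x^T(B+\mu I)^{-1}x .$$

We have $0\le f\le1$. Since $\lambda I\preceq B\preceq M^2I$, we have $f\le1/2$ at $\mu=\lambda$ and $f\ge3/4$ at $\mu=3M^2$.

Let dots denote derivatives with respect to $\log\sigma$. Since

$$\sigma E_{jk}=\frac{\sigma}{|w_{jk}|^2+\sigma}\big(w_{jk}w_{jk}^T-|w_{jk}|^2P_j\big),$$

we obtain

$$\dot F=\sigma\Big(MS+\sum\alpha_{jk}E_{jk}\Big),\qquad \ddot F=\sigma\Big(MS+\sum\alpha_{jk}(2\alpha_{jk}-1)E_{jk}\Big).$$

By (4), both matrices lie between $-2MF$ and $2MF$. Therefore

$$|\ddot f|=\gamma^2\lambda\,\big|x^TF^{-1}(2\dot FF^{-1}\dot F-\ddot F)F^{-1}x\big|\le10M^2 .$$

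The range of $\log\sigma$ has length at most $\ell$. By the mean value theorem, $-\dot f\ge1/(4\ell)$ somewhere. At the nearest point of $\mathcal G$ we then have $-\dot f\ge1/(7\ell)$.

Fix this $\mu$, and put $R=(B+\mu I)^{-1}$ and $y=\sqrt\mu Rx$. Since $-\dot f=y^T\dot Fy/\sigma$,

$$\frac1{7\ell}\le M\sum_j(y^Tu_j)^2+\sum_{j,k}\alpha_{jk}(y^Tb_{jk})^2. \tag{12}$$

Also $y^TBy\le f\le1$, so (4) gives

$$|y^Tu_j|\le1,\qquad |y^Tb_{jk}|\le1. \tag{13}$$

Suppose the conclusion of the lemma fails. We show that the right side of (12) is too small.

*2. Active pairs.* For an active pair, $\alpha_{jk}\ge\gamma^2/2$. Hence $B\succeq\frac{\gamma^2}2\Pi$, which implies $\|\Pi R\Pi\|\le2/\gamma^2$. The equation $\Pi'(B+\mu I)R\Pi=0$ gives $\Pi'R\Pi=-(B'+\mu I)^{-1}\Pi'B\,\Pi R\Pi$. Thus

$$\sqrt\mu\,R\Pi=\sum_{h\in\{u,v\}}(\sqrt\mu\,h-z_h)\,h^TR\Pi .$$

Multiply on the left by $x^T$. Using $\sqrt\mu\le2M$, $|x^Th|<\gamma^3$ and $|x^Tz_h|<M\gamma^3$, we get $|\Pi y|\le12M\gamma$. So $|y^Tu_j|$ and $|y^Tb_{jk}|$ are both at most $12M\gamma$.

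*3. Inactive pairs.* Here $\alpha_{jk}\le\gamma^2$. By (13), each such pair contributes at most $\gamma^2$ to the last sum in (12).

*4. Indices $j$ for which no pair $(j,k)$ is active.* We first bound $b_{ki}^Tu_j$ for arbitrary $k,i$. We have $|w_{ki}^Tu_j|=|P_kP_iQ_ku_j|$. By (3), each of these three projections maps $u_j$ to a multiple of $u_j$, up to an error of norm at most $\gamma\sqrt\sigma$. The three multipliers lie in $[0,1]$, and their product is at most $|w_{jk}|^2\le\gamma\sqrt\sigma$. Therefore

$$|w_{ki}^Tu_j|\le4\gamma\sqrt\sigma,\qquad |b_{ki}^Tu_j|\le4\gamma .$$

By (4),

$$Q_jBu_j=\sum_k\beta_kw_{jk}+\sum_{k,i}(b_{ki}^Tu_j)\,Q_jb_{ki}.$$

From (13) and $\sigma\le\gamma^2$ we have $|y^Tw_{jk}|\le\sqrt{2\sigma}\le2\gamma$ and $|y^TQ_jb_{ki}|\le2$. So $|y^TQ_jBu_j|\le10M^2\gamma$. The equation $(B+\mu I)y=\sqrt\mu x$ yields

$$(u_j^TBu_j+\mu)\,y^Tu_j=\sqrt\mu\,x^Tu_j-y^TQ_jBu_j .$$

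Since $u_j^TBu_j\ge1$, it follows that $|y^Tu_j|\le11M^2\gamma$.

Steps 2–4 bound the right side of (12) by $CM^6\gamma^2=C\gamma_0^2/\ell^2$, where $C$ does not depend on $\gamma_0$. This contradicts (12) when $\gamma_0$ is small. □

### Proof of Theorem 2.1

*1. Words for $I\pm ru^T$.* Let $r$ be a listed vector with index $j$, and drop that index from $u_j,P_j,Q_j$. By Lemmas 3.3 and 3.4, some $X$ of size $s=\tilde O(\lambda^{-1/2})$ is everywhere within $e^{-K\ell}$ of $ru^T$.

Let $t$ be the largest power of $1/2$ not exceeding $e^{-s-K\ell}$. The matrix $D=Q+tP$ is a power of $I-P/2$, so it is a word of length $O(s+K\ell)$. Since $\|D\|\le1$ and $\|D^{-1}\|=1/t$,

$$DG_X(\pm t)D^{-1}=I\pm(Q+tP)X(tQ+P)+O(e^st)=I\pm ru^T+O(e^{-K\ell}).$$

Transposing gives a word for $I+ur^T$ with the same accuracy. The matrix $Q$ is one step with $\omega=1$. Thus $\tilde O(\lambda^{-1/2})$ predetermined steps realize (6) within $O(e^{-K\ell})$ on every configuration.

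*2. Contraction.* Enumerate the matrices $P_j+rr^T$ as $A_1,\dots,A_m$, where $m=O(M^4\ell^2)$. They satisfy $0\preceq A_i\preceq I$. So $\Psi=(I-A_m)\cdots(I-A_1)$ always has norm at most one.

Suppose $S\succeq\lambda I$. Take $|\xi_0|=1$, and put $\xi_i=(I-A_i)\xi_{i-1}$ and $\nu=1-|\xi_m|^2$. Then

$$|\xi_i-\xi_{i-1}|^2\le|A_i^{1/2}\xi_{i-1}|^2\le|\xi_{i-1}|^2-|\xi_i|^2 .$$

Hence $|\xi_i-\xi_0|\le\sqrt{m\nu}$ and $|A_i^{1/2}\xi_0|\le2\sqrt{m\nu}$ for all $i$. Since $|g|,\chi\ge1/3$ for active pairs, Lemma 3.5 gives an $i$ with $|A_i^{1/2}\xi_0|\ge\gamma^3/3$. Therefore

$$\|\Psi\|^2\le1-\frac{\gamma^6}{36m}.$$

So $\|\Psi^J\|\le1/8$ for some $J=\tilde O(1)$ that depends on neither the configuration nor $K$.

Replace each of the $mJ$ factors of $\Psi^J$ by the steps from part 1, and call the product $\Phi$. Since $mJ\le e^{C\ell}$, a large absolute $K$ gives

$$\|\Phi-\Psi^J\|\le(1+Ce^{-K\ell})^{mJ}-1\le e^{-\ell}\le1/12$$

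on every configuration. Both norm bounds follow, and the number of steps is $\tilde O(\lambda^{-1/2})$.

*3. Relaxation factors.* Let $n=2\lceil1/\delta\rceil$. A factor $I+tP_j$ of a word equals $(I-\omega P_j)^n$ with $\omega=1+(1+t)^{1/n}$. Since $1+t\in[1/2,2]$, we have $|\omega-2|\le\delta$. This substitution multiplies the length by at most $4/\delta$. □

### Proof of Proposition 2.3

In stage $m=1,2,\dots$, take $\delta=1$ and $\ell_m=\log(3M^2)+2m$. For each $k=0,\dots,m$, run the schedule of Theorem 2.1 for the value $4^{-k}$ of $\lambda$ a total of $2^{m-k}$ times. Let $n_m$ be the length of the first $m$ stages. Then $n_m\le(Mm)^C2^m$.

Stage $m$ has fewer than $2^{m+1}$ runs, each of norm at most $1+e^{-\ell_m}$. The product of these bounds over all stages is at most $\exp(\sum_m2^{m+1}e^{-2m}/12)<2$.

Let $k=\lceil\log_2\lambda^{-1/2}\rceil$. Then $4^{-k}\le\lambda$ and $2^k<2/\sqrt\lambda\le2^m$. So stage $m$ contains at least $2^{m-1}\sqrt\lambda$ runs of norm at most $1/4$, which gives the claim. □

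### Proof of Proposition 2.4

(a) We may assume $3\lambda\le M$, since otherwise the claim follows from $n\ge1$. By independence,

$$E|x_{n+1}|\ge E[x_1^Tx_{n+1}]=\prod_{i\le n}(1-\omega_i\lambda/M)\ge1-3n\lambda/M .$$

(b) Let $s_i=u_{j_i}^Tx_i$. Then

$$|x_i|^2-|x_{i+1}|^2=\omega_i(2-\omega_i)s_i^2\ge\tfrac\delta2\omega_i^2s_i^2,$$

so $\sum_i\omega_i^2s_i^2\le2/\delta$. Also $(x_1^Tu_j)^2\le x_1^TSx_1=\lambda$ for every $j$. By the Cauchy–Schwarz inequality, $1-x_1^Tx_{n+1}\le\sqrt{2n\lambda/\delta}$. The left side is at least $1/2$ when $|x_{n+1}|\le1/2$.

(c) Form $\lfloor M/2\rfloor\ge M/3$ disjoint pairs of indices. Some pair, say $\{1,2\}$, is used $k\le3N/M$ times. Let $u_1^Tu_2=\rho$, and let all other pairs of vectors be orthogonal. Then $S\succeq\lambda I$ whenever $|\rho|\le1-\lambda$.

In the basis $u_1,u_2$, each of the $k$ steps has entries affine in $\rho$. Hence

$$\Phi(u_1-u_2)=q(\rho)(u_1-u_2)+\tilde q(\rho)(u_1+u_2)$$

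for polynomials $q,\tilde q$ of degree at most $k$. At $\rho=1$ each of these coefficient matrices fixes $(1,-1)^T$, so $q(1)=1$. Since $u_1-u_2\perp u_1+u_2$, we have $|q|\le1/2$ on $[-1+\lambda,1-\lambda]$. The extremal property of Chebyshev polynomials gives

$$2\le T_k\big(1/(1-\lambda)\big)\le e^{2k\sqrt\lambda}.$$

Thus $k\ge1/(3\sqrt\lambda)$. □

### Proof of Proposition 2.5

Suppose a period starts with $|x|\le c'$, where $c'=c2^{-k}$. Below, $o(\cdot)$ refers to $\varepsilon_0\to0$, uniformly in $k$. As long as $|x_n|\le3^Nc'$, Taylor's theorem shows that the three measurements differ from those of the quadratic in (A1) by $o(c'^2)$. Hence

$$x_{n+1}=(I-\omega_nP_{j_n})x_n+o(c').$$

Each of these matrices has norm at most $2$. For small $\varepsilon_0$, the bound $|x_n|\le3^Nc'$ therefore holds throughout the period. The period ends at $\Phi x+o(c')$, whose norm is at most $c'/2$. Induction on $k$ completes the proof. □
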